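# Social Cost Curves of BPR Networks with Altruistic Autonomous Agents: Universality and a Sharp Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altruistic autonomous vehicles make a traffic network optimal once they carry all of its demand, but little is known about what happens on the way. We study the equilibrium social cost $S(\alpha)$ as a function of the fraction $\alpha$ of altruistic agents. The networks have one origin-destination pair and travel times $k_af_a^n+b_a$ with a common exponent $n$. We prove that a function on $[0,1]$ is a uniform limit of such curves, with the exponent allowed to vary, if and only if it is continuous, nonnegative, and minimized at $\alpha=1$. For each fixed exponent, the same shapes occur up to additive constants. With a fixed exponent and no additive constant, we determine exactly the limit curves whose endpoint values agree. Finally, for each fixed integer $n$, we show that $\max_\alpha S(\alpha)$ can be approximated within a factor $1+n/4+\varepsilon$ in polynomial time, while every constant factor below $1+n/4$ is NP-hard for coefficients written in binary. For the standard quartic travel times, the threshold is 2.

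## I. Introduction

Autonomous vehicles can be programmed to account for the delay they impose on others. If every vehicle does so, the total travel time is minimized. Fleets are replaced gradually, however, so a planner must live with every intermediate penetration rate. It is therefore important to know how the social cost moves between the all-human and the all-autonomous regimes.

Equilibria with mixed routing objectives go back to Harker [2] and to van Vuren, Van Vliet and Smith [3]. Chen and Kempe [4] bound the price of anarchy under altruism. Brown and Marden [5] show that partial adoption of marginal-cost routing can be harmful, and Brown [6] finds the worst harm on series-parallel networks with type-dependent path sets. Monotonicity in the penetration rate is studied in [7] for series-parallel networks, and in [8] for a self-interested fleet on parallel links. These results either compare one mixed system with a benchmark or restrict the topology. A separate line of work varies the demand of a single class. It describes the price of anarchy between breakpoints [9], exhibits exponentially many breakpoints [10], and proves hardness results for parametric minimum-cost flows [11].

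The work closest to ours is that of Yi and Wei [1]. Under Bureau of Public Roads (BPR) travel times with a common exponent, they show that the equilibrium social cost $S(\alpha)$ is unique, and they give sufficient conditions for improvement, deterioration, and no effect. Their experiments display plateaus and non-monotone behavior. They leave open the characterization of $S(\alpha)$ over the full range of $\alpha$.

We take up that problem and ask: *which curves can occur, and how well can the worst penetration rate of a given network be predicted?* All results concern one origin-destination (O/D) pair, a common exponent $n\ge1$, and agents with access to every path. Our contributions are the following.

- We characterize the uniform limits of social cost curves. If the exponent may vary, they are exactly the continuous nonnegative functions minimized at $\alpha=1$. For a fixed exponent, the same shapes occur up to additive constants (Theorem 4).
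- For a fixed exponent, the limit curves with both endpoint values equal to 1 are exactly the continuous functions lying between $1$ and $1+n\min\{\theta\alpha,(1-\theta)(1-\alpha)\}$ for some $\theta\in[0,1]$ (Theorem 3).
- We prove that an abrupt rise of the social cost near $\alpha$ is limited to the factor $1+n\alpha(1-\alpha)$, uniformly over networks. This factor can be approached exponentially many times in one network (Theorem 1 and Corollary 2).
- For a fixed integer exponent and binary-encoded coefficients, the polynomial-time approximation threshold of $\max_\alpha S(\alpha)$ is exactly $1+n/4$, unless P = NP (Corollaries 1 and 3).

The characterization is in the spirit of the Sonnenschein–Mantel–Debreu theorem on excess demand [12]. Our construction borrows four ideas: encoding linear programs in two-commodity flows [13], evaluating circuits by linear programs [14], iterating tent maps [15], and chaining Braess networks [16]. The main difficulty is that neither capacities nor class-specific links are available here. Both classes share one O/D pair, and a single travel time function determines both of their costs.

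Section II collects preliminaries and Section III gives the model. Section IV proves the restrictions that every curve obeys. Section V contains the characterization and the hardness results, and Section VI illustrates their mechanism. Section VII discusses centralized routing, and Section VIII concludes. The longer proofs appear in the appendices.

We write $x^+=\max\{x,0\}$, $x^-=(-x)^+$, and $N=n+1$. The dot product is $x\cdot y$, the all-one vector is $\mathbf 1$, and vector inequalities hold entrywise.

## II. Preliminaries: Error Bounds and Circuits

We use Hoffman's error bound in the following form; see [17, Theorem 10.5].

**Proposition 1.** *For every rational matrix $M$ there is a constant $H$, with $\log H$ at most polynomial in the encoding length of $M$, such that the following holds for every real vector $r$ and every $\nu\ge0$. If $Mx\le r$ is solvable and $My\le r+\nu\mathbf 1$, then some solution $x$ satisfies $\|x-y\|_\infty\le H\nu$.*

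For $x,y\ge0$ and $n\ge1$, we have
$$|x-y|^n\le|x^n-y^n|\le n\max\{x,y\}^{n-1}|x-y|.\tag{1}$$
Integrating the first inequality gives
$$y^N-x^N-Nx^n(y-x)\ge|y-x|^N.\tag{2}$$

**Definition 1 (Circuit).** A circuit is a sequence
$$y_0=\alpha,\qquad y_j=\ell_j(y_0,\dots,y_{j-1})^+\quad(1\le j\le m),$$
where each $\ell_j$ is affine with rational coefficients. Its output is $y_m$. It has *weight* at most an integer $\Lambda$ if $\Lambda$ bounds $m$, the absolute values of the coefficients, a common denominator of them, and the values $|\ell_j|$ attained for $\alpha\in[0,1]$.

Circuits can take minima, since $\min\{x,y\}=x-(x-y)^+$. They compute every nonnegative continuous piecewise linear function on $[0,1]$ with rational data.

## III. Model

We adopt the model of [1]. A network is a directed multigraph with $L$ links, an origin $o$, a destination $\bar o$, and unit demand. Human agents have mass $1-\alpha$ and autonomous agents have mass $\alpha$. A *flow pattern* $(h,g)$ consists of the link flows obtained by routing these two masses on paths from $o$ to $\bar o$. The aggregated flow is $f=h+g$. Unless stated otherwise, every network satisfies the following assumption, which is the BPR assumption of [1].

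**Assumption 1.** *There is a real $n\ge1$ such that each link $a$ has travel time $t_a(f_a)=k_af_a^n+b_a$, with $k_a>0$ and $b_a\ge0$.*

The social cost of $f$ is $\mathrm{SC}(f)=\sum_af_at_a(f_a)$. Let $d(f)$ be the vector with entries $k_af_a^n$. Humans perceive travel times, and autonomous agents perceive marginal social costs:
$$c^H(f)=d(f)+b,\qquad c^A(f)=Nd(f)+b.$$
Let $\lambda^H$ and $\lambda^A$ be the corresponding shortest-path costs. A pattern is an *equilibrium* if each class uses only its shortest paths, that is,
$$c^H(f)\cdot h=(1-\alpha)\lambda^H,\qquad c^A(f)\cdot g=\alpha\lambda^A.\tag{3}$$

The next fact is essentially known; see [3] and [1].

**Proposition 2.** *The equilibria are the flow patterns that minimize*
$$\Phi(h,g)=\sum_a\Big(\frac{k_af_a^N}{N}+b_ah_a+\frac{b_ag_a}{N}\Big).$$
*For each $\alpha$, an equilibrium exists and its aggregated flow is unique.*

*Proof.* The gradient of the convex function $\Phi$ is $(c^H,c^A/N)$, so its optimality conditions are (3). The feasible set is compact and convex, and $\Phi$ is a strictly convex function of $f$ plus a linear function. ∎

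The *social cost curve* $S(\alpha)$ is the value of $\mathrm{SC}$ at equilibrium. At $\alpha=1$ we have $\Phi=\mathrm{SC}/N$. Thus $S(1)$ is the optimal cost, and $S(\alpha)\ge S(1)>0$.

Let $\mathcal C_n$ be the set of uniform limits of curves with exponent $n$. Placing networks in series adds their curves, and scaling all travel times scales the curve. Hence $\mathcal C_n$ is a closed convex cone.

## IV. Equilibrium Continuity and Computation

Every individual curve is continuous, but we will see that the curves have no common modulus of continuity, even after normalization. The following bound takes its place.

**Theorem 1.** *The curve $S$ of every network is continuous, and for all $\alpha,\alpha'\in[0,1]$,*
$$S(\alpha')\le\big(1+n\alpha(1-\alpha)\big)S(\alpha)+10N^{5/2}\sqrt{|\alpha-\alpha'|}\;S(1).$$

*Proof.* The congestion delays change slowly with $\alpha$. The share of them borne by autonomous agents can change quickly, but only within an explicit interval. The details are in Appendix A. ∎

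A related square-root dependence is proved for approximate single-class equilibria in [18].

**Corollary 1.** *Fix an integer $n\ge1$. Given a network with rational coefficients and $\varepsilon>0$, one can find a rate $\hat\alpha$ with*
$$\max_\alpha S(\alpha)\le(1+n/4+\varepsilon)\,S(\hat\alpha),$$
*and evaluate $S(\hat\alpha)$ to relative error $\varepsilon$, in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* By Theorem 1, it suffices to evaluate $S$ on a grid of mesh $c\varepsilon^2$ to relative error $c\varepsilon$, for a small constant $c=c(n)$, and to return the largest value.

At each grid point, minimize $\Phi$ over link flows in $[0,1]$ that satisfy conservation for each class. Cycles only increase $\Phi$, so the minimizers are the equilibria. The ellipsoid method reaches additive error $2^{-s}$ in time polynomial in $s$ and the input length [19]. By (2),
$$\Phi(h,g)-\min\Phi\ge\frac1N\sum_ak_a|f_a-f_a^*|^N,$$
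where $f^*$ is the equilibrium flow. Since $S(1)\ge L^{-N}\min_ak_a$, a polynomial value of $s$ gives the required accuracy. ∎

## V. Impact of Autonomous Agents over the Full Range

For $\theta\in[0,1]$, define the tent
$$T_\theta(\alpha)=\min\{\theta\alpha,\,(1-\theta)(1-\alpha)\}.$$
Its peak is at $\alpha=1-\theta$ and has height $\theta(1-\theta)$. The results of this section rest on one construction, which realizes any circuit lying under a tent.

**Theorem 2 (Realization).** *Fix $n\ge1$. Let $\theta=q/p$ with integers $1\le q<p$, and let a circuit of weight at most $\Lambda$ compute a function $\psi$ with $0\le\psi\le T_\theta$. For every $\varepsilon>0$, there is an acyclic network with exponent $n$ such that*
$$|S(\alpha)-1-n\psi(\alpha)|\le\varepsilon\qquad\text{for all }\alpha\in[0,1].$$
*Its number of links is polynomial in $\Lambda$, $p$, and $1/\varepsilon$. If $n$ is an integer, its coefficients are rational, and it can be constructed in time polynomial in the same quantities.*

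*Proof.* We first build a degenerate network in which a mass $z$ of autonomous agents can take a slow route while humans refill the links they leave. The potential $\Phi$ does not depend on $z$, but the social cost grows by $n\theta z$. We then attach a subnetwork of negligible cost that reads $\alpha$, evaluates the circuit, and selects $z\approx\psi(\alpha)/\theta$. The full construction is in Appendix B. ∎

### A. No Net Effect

We first consider limit curves for which full adoption changes nothing.

**Theorem 3.** *Fix $n\ge1$, and let $\varphi:[0,1]\to\mathbb R$ satisfy $\varphi(0)=\varphi(1)=1$. Then $\varphi\in\mathcal C_n$ if and only if $\varphi$ is continuous and, for some $\theta\in[0,1]$,*
$$1\le\varphi\le1+nT_\theta.$$

*Proof.* Sufficiency follows from Theorem 2. For necessity, nearly equal endpoint costs force the congestion delays to be nearly constant in $\alpha$, and $\theta$ is their share of the optimal cost. See Appendix C. ∎

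In particular, selfish routing can be arbitrarily close to optimal on a network where partial adoption multiplies the cost by almost $1+n/4$.

### B. Improvements and Deteriorations

We now allow the endpoint values to differ.

**Theorem 4 (Characterization).** *Let $\varphi:[0,1]\to\mathbb R$.*

*(a) Fix $n\ge1$. Then $\varphi$ is a uniform limit of functions $S_j-C_j$, where the $S_j$ are curves with exponent $n$ and the $C_j$ are constants, if and only if $\varphi$ is continuous and $\varphi\ge\varphi(1)$.*

*(b) The function $\varphi$ is a uniform limit of curves, with exponents that may differ between networks, if and only if $\varphi$ is continuous and $\varphi\ge\varphi(1)\ge0$.*

*Proof.* Two parallel links produce an early drop of size about $\varphi(0)-\varphi(1)$. Theorem 3 supplies the remainder in series. See Appendix D. ∎

Thus, for any fixed exponent, one may choose finitely many disjoint closed intervals in $(0,1)$ and prescribe on each whether autonomous agents help or hurt. Some network follows that prescription. The alternation can also be exponentially frequent while keeping a constant relative amplitude.

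**Corollary 2.** *Fix $n\ge1$, a rational $\alpha_0\in(0,1)$, and $0<\varepsilon<\alpha_0(1-\alpha_0)/2$. For each $m$, there is a network with a number of links polynomial in $m$, together with equally spaced rates $\alpha_0<\alpha_1<\dots<\alpha_{2^m}\le\alpha_0+\varepsilon$, such that*
$$S(\alpha_j)<S(0)\quad\text{for even }j,\qquad S(\alpha_j)\ge\big(1+n\alpha_0(1-\alpha_0)-\varepsilon\big)S(0)\quad\text{for odd }j.$$

The proof is in Appendix E. Letting $m$ grow shows that the factor in Theorem 1 cannot be reduced at any rational $\alpha\in(0,1)$.

### C. Hardness of Prediction

The same construction can hide a harmful rate among exponentially many harmless ones. Coefficients are written in binary throughout this subsection.

**Theorem 5.** *Fix an integer $n\ge1$, a rational $\alpha_0\in(0,1)$, and $0<\varepsilon<\alpha_0(1-\alpha_0)/2$. For acyclic networks with exponent $n$, it is NP-hard to distinguish between the following cases:*

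1. *$S(\alpha)\le(1+\varepsilon)S(0)$ for all $\alpha$, and $S(\alpha)<S(0)$ for all $\alpha\ge\varepsilon$;*
2. *$S(\alpha)\ge\big(1+n\alpha_0(1-\alpha_0)-\varepsilon\big)S(0)$ for some $\alpha\in[\alpha_0,\alpha_0+\varepsilon]$.*

*Proof.* A circuit decodes $\alpha$ into a truth assignment and tests it against a given formula. We then apply Theorem 2. See Appendix E. ∎

Define the *safe rate* of a network as the least $\beta$ such that $S(\alpha)\le S(0)$ for all $\alpha\ge\beta$.

**Corollary 3.** *Fix an integer $n\ge1$. It is NP-hard to approximate $\max_\alpha S(\alpha)$ within any constant factor below $1+n/4$. It is also NP-hard to approximate the safe rate within any constant additive error below $1/2$.*

*Proof.* For the first claim, take $\alpha_0=1/2$ and a small $\varepsilon$, and evaluate $S(0)$ as in Corollary 1. For the second, take $\alpha_0$ close to 1. The safe rate is at most $\varepsilon$ in case 1 and at least $\alpha_0$ in case 2. ∎

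Unless P = NP, the sufficient conditions of [1] therefore cannot be completed to an efficient exact test for improvement at all rates $\alpha\ge\varepsilon$, for small fixed $\varepsilon$.

## VI. A Numerical Example

The mechanism is visible on the modified Braess graph used in [1]. It has intermediate nodes $A$ and $B$, and we give it the following travel times. Constant travel times are allowed in this example.

| Link | $oA$ | $A\bar o$ | $oB$ | $B\bar o$ | $AB$ | $o\bar o$ |
|---|---|---|---|---|---|---|
| Travel time | $f$ | $1/2$ | $1/2$ | $f$ | $0$ | $3/2$ |

Let $0\le z\le\min\{\alpha,1-\alpha\}$. Route a mass $z$ of autonomous agents on the direct link and a mass $z$ of humans on $oAB\bar o$. Split the remaining agents evenly between the two other paths.

Both congestible links then carry $1/2$. All indirect paths have travel time $1$. The path $oAB\bar o$ has marginal cost $2$, and every other path has marginal cost $3/2$. Hence every such $z$ gives an equilibrium, with social cost $1+z/2$. The extreme case $z=1/2$ corresponds to the example with ratio $5/4$ in [7].

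A tiny perturbation selects among these equilibria. At $\alpha=1/2$, raising the direct travel time by $\delta$ gives social cost $1$, while lowering it by $\delta$ gives $5/4-\delta/2$. Theorem 2 lets this selection depend on $\alpha$ through an arbitrary circuit, while keeping every $k_a$ positive.

## VII. Discussion on Centralized Routing

By [1, Section VII], a controller who minimizes the social cost and moves simultaneously with the humans has the same equilibria as the decentralized fleet. All our results therefore apply to that controller.

Commitment changes the picture. If the controller routes first and anticipates the human response, its optimal cost is non-increasing in $\alpha$. Indeed, additional autonomous agents can copy a proportional share of the human flow, which leaves the aggregated flow and the human equilibrium conditions unchanged. The oscillations found here arise because the fleet treats the human flow as fixed.

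## VIII. Conclusion

In BPR networks, continuity and optimality at full penetration are the only restrictions on the limiting shape of the social cost curve. For a fixed exponent this holds up to an additive constant, and the possible relative amplitudes are known exactly when the endpoint values agree. The largest abrupt rise, $1+n/4$, is also the approximation threshold for the worst penetration rate when $n$ is an integer.

Two questions remain. We have not described the members of $\mathcal C_n$ with unequal endpoint values when no additive constant is allowed. Our networks also use coefficients of exponentially different magnitudes, so the complexity under polynomially bounded or randomly perturbed coefficients is open.

## Appendix A. Proof of Theorem 1

Scale the travel times so that $S(1)=1$. Let $(h,g)$ be an equilibrium at $\alpha$, and write
$$d=d(f),\qquad D=d\cdot f,\qquad W=(1-\alpha)\lambda^H+\alpha\lambda^A.$$

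*Step 1: one equilibrium.* Every pattern satisfies $\mathrm{SC}/N\le\Phi\le\mathrm{SC}$. Comparing $(h,g)$ with the proportional split of the optimal flow gives $S(\alpha)\le N$. Since $c^H\le c^A\le Nc^H$, we obtain
$$D\le N,\qquad\lambda^H\le S(\alpha)\le N,\qquad\lambda^H\le\lambda^A\le N\lambda^H.\tag{4}$$
We claim that
$$S(\alpha)=W-n\,d\cdot g,\qquad\big(D-(1-\alpha)\lambda^H\big)^+\le d\cdot g\le\alpha D.\tag{5}$$
The identity follows from (3) and $c^A=c^H+nd$. The lower bound follows from $d\cdot h\le c^H\cdot h$.

For the upper bound, use $c^H\cdot g\ge\alpha\lambda^H$ and $c^A\cdot h\ge(1-\alpha)\lambda^A$ to get
$$n\,d\cdot g\le\alpha(\lambda^A-\lambda^H),\qquad n\,d\cdot h\ge(1-\alpha)(\lambda^A-\lambda^H).$$
Thus $(1-\alpha)\,d\cdot g\le\alpha\,d\cdot h$, which is equivalent to $d\cdot g\le\alpha D$.

*Step 2: two equilibria.* Primes refer to an equilibrium at $\alpha'$, and $\Delta=|\alpha-\alpha'|$. By (3) and the definition of shortest paths,
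$$c^H\cdot(h-h')+\frac1Nc^A\cdot(g-g')\le(\alpha-\alpha')\Big(\frac{\lambda^A}{N}-\lambda^H\Big).$$
The last factor lies in $[-n,0]$ by (4). Adding the inequality with the two equilibria exchanged gives
$$(d-d')\cdot(f-f')\le n\Delta.$$
By (1), the aggregated flow is therefore continuous in $\alpha$, and so is $S$.

Put $E=\sum_a|d_a-d'_a|(f_a+f'_a)$. By (1), the square of its $a$-th term is at most
$$(d_a-d'_a)(f_a-f'_a)\cdot4nk_a\max\{f_a,f'_a\}^N.$$
The Cauchy–Schwarz inequality yields
$$E\le\sqrt{n\Delta}\,\sqrt{4n(D+D')}\le n\sqrt{8N\Delta}.$$
Also $|D-D'|\le E$, because $|x^N-y^N|\le|x^n-y^n|(x+y)$ for $x,y\ge0$.

*Step 3: comparing costs.* Price $h$ and $g$ at the primed link costs. Using (4),
$$W'\le c^H(f')\cdot h+c^A(f')\cdot g+nN\Delta\le W+NE+nN\Delta,$$
$$(1-\alpha')\lambda'^H\le c^H(f')\cdot h+N\Delta\le(1-\alpha)\lambda^H+E+N\Delta.$$
By (5) and the inequality $x^+\ge\alpha x$, we have
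$$W\le S(\alpha)+n\alpha D,\qquad d'\cdot g'\ge\alpha\big(D'-(1-\alpha')\lambda'^H\big).$$
Substituting these bounds into $S(\alpha')=W'-n\,d'\cdot g'$ gives
$$S(\alpha')\le S(\alpha)+n\alpha(1-\alpha)\lambda^H+(N+2n)E+2nN\Delta.$$
Finally, $\lambda^H\le S(\alpha)$, and the last two terms total at most $10N^{5/2}\sqrt\Delta$. ∎

## Appendix B. Proof of Theorem 2

We proceed in four steps. We first show how travel times can impose fixed loads and class-specific links. We then generalize the example of Section VI, write the circuit as a linear program, and assemble the network.

### Step 1: Templates

A *template* is an acyclic graph with an origin and a destination. Each node has a *time* $\tau$ and a *height* $\omega$, both zero at the origin. For a link $a$, let $\tau_a$ and $\omega_a$ be their increments from tail to head. Each link is of one of two kinds.

- A *pinned* link has a target load $\bar f_a>0$ and satisfies $0<\omega_a\le\tau_a$. Its nominal travel time is $\omega_a(f_a/\bar f_a)^n+\tau_a-\omega_a$.
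- A *free* link satisfies $\tau_a\ge0$. Its nominal travel time is the constant $\tau_a+n\omega_a^+$. We call it *ascending*, *level*, or *descending* according to the sign of $\omega_a$.

A pattern is *compatible* if every pinned link carries its target load, no human uses an ascending link, and no autonomous agent uses a descending link. The nominal social cost of a compatible pattern is
$$\tau(\bar o)+n\sum_{a\text{ ascending}}\omega_af_a.\tag{6}$$

**Lemma 1.** *Fix a template, a number $\eta>0$, and rational weights $w_a\in[0,1]$ that vanish outside the descending links. Add $\delta w_a+\delta^2f_a^n$ to the nominal travel time of each free link. For sufficiently small $\delta>0$, the resulting network satisfies Assumption 1 and has the following property. At every $\alpha$ that admits a compatible pattern, $S(\alpha)$ is within $\eta$ of (6) for some compatible pattern minimizing $w\cdot h$.*

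*For a fixed integer $n$ and rational data, a suitable $\delta$ can be computed in polynomial time.*

*Proof.* Let $\Phi^0$ be the potential for the nominal travel times. By flow conservation, the sum
$$\sum_a\Big(\tau_ah_a+\frac{\tau_a+n\omega_a}{N}g_a\Big)$$
depends only on $\alpha$. Subtracting it link by link shows that $\Phi^0$ equals a function of $\alpha$ plus
$$\Gamma(h,g)=\sum_{a\text{ pinned}}\frac{\omega_a}{N\bar f_a^{\,n}}\Big(f_a^N-\bar f_a^{\,N}-N\bar f_a^{\,n}(f_a-\bar f_a)\Big)+\sum_{a\text{ free}}\Big(n\omega_a^+h_a+\frac nN\omega_a^-g_a\Big).$$
All terms of $\Gamma$ are nonnegative, and they vanish on compatible patterns.

Let $(h^*,g^*)$ be a compatible pattern minimizing $w\cdot h$, and note that $w\cdot g^*=0$. Let $(h,g)$ be an equilibrium of the perturbed network. Link flows are at most 1, so Proposition 2 gives
$$\Gamma(h,g)+\delta\,w\cdot h\le\delta\,w\cdot h^*+\delta^2L.$$
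For $\delta\le1$, it follows that $\Gamma(h,g)\le2L\delta$ and $w\cdot h\le w\cdot h^*+L\delta$.

Since the graph is acyclic, the minimizing compatible patterns are the solutions of a linear system. It consists of conservation, nonnegativity, compatibility, and $w\cdot h\le w\cdot h^*$. Only its right-hand side depends on $\alpha$. By (2) and the two bounds above, the equilibrium violates each constraint by at most $K\delta^{1/N}$, where $K$ depends only on the template and $n$. Proposition 1 gives an exact solution within distance $HK\delta^{1/N}$.

The nominal social cost is Lipschitz on $[0,1]^L$, and the perturbation changes it by at most $2L\delta$. A small $\delta$ therefore works for all $\alpha$ at once. For a fixed integer $n$ and rational data, $H$, $K$, and the Lipschitz constant have explicit upper bounds of polynomial bit length, which gives the last claim. ∎

### Step 2: Ladders

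For integers $1\le q<p$, the *$(p,q)$-ladder* has nodes $(i,\rho)$ with $0\le i\le p$ and $0\le\rho<p$. Their labels are
$$\tau(i,\rho)=\frac ip,\qquad\omega(i,\rho)=\frac1p\Big\lceil\frac{iq-\rho}{p}\Big\rceil.$$
The nodes with $i=0$ all have labels $(0,0)$ and are merged into an entrance. Those with $i=p$ all have labels $(1,q/p)$ and are merged into an exit. There are two families of links.

- For $i<p$, a *forward* link joins $(i,\rho)$ to $(i+1,(\rho+q)\bmod p)$. If $\rho<p-q$, its height increment is zero and it is free. Otherwise its height increment is $1/p$, and it is pinned with target load $1/p$.
- For $0<i<p$ and $\rho\ge p-q$, a free *return* link joins $(i,\rho+q-p)$ to $(i,\rho)$. It is level or descending, since $\omega$ is non-increasing in $\rho$.

Forward links increase $i$ and return links increase $\rho$, so the ladder is acyclic.

**Lemma 2.** *Let $\theta=q/p$ and $u^H,u^A\ge0$. If $z=1-u^H-u^A$ satisfies $0\le\theta z\le(1-\theta)u^H$, then the $(p,q)$-ladder can carry a human mass $u^H$ and an autonomous mass $u^A$ compatibly.*

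*Proof.* The forward links split into $p$ link-disjoint paths from entrance to exit, and both classes may use them. The pinned and return links split into $q$ link-disjoint paths, one for each $\rho\ge p-q$, and humans may use them. Each family covers every pinned link exactly once.

Put $s=z/(1-\theta)$. Since $\theta z\le(1-\theta)(1-z)$, we have $s\le1$. Send a human mass $s/p$ along each path of the second family. This uses $s\theta\le u^H$ humans. The remaining agents have total mass $1-s$, and we split them evenly over the first family. Every pinned link then carries $1/p$. ∎

### Step 3: The linear program

Let $\eta\le1/4$ be the reciprocal of an integer, to be chosen at the end. Append to the circuit a gate computing
$$z(\alpha)=\big(\psi(\alpha)/\theta-\eta\big)^+.$$
For $\alpha\in[\eta,1-\eta]$, the hypothesis $0\le\psi\le T_\theta$ gives
$$0\le z\le\alpha-\eta,\qquad\theta z\le(1-\theta)(1-\alpha),\qquad|\theta z-\psi|\le\eta.\tag{7}$$
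From now on, $m$ and $\Lambda$ refer to the extended circuit. Its weight is polynomial in the original weight, $p$, and $1/\eta$.

Introduce variables $R,Z,Y_j,U_j\in[0,1]$ for $1\le j\le m$. With the abbreviations $y_0=R+Z+\eta$ and $y_j=\Lambda Y_j$, impose
$$y_j-\Lambda U_j=\ell_j(y_0,\dots,y_{j-1})\quad(1\le j\le m),\qquad Z=y_m.\tag{8}$$
For $\alpha\in[\eta,1-\eta]$, evaluating the circuit gives a solution of (8) with $Z=z(\alpha)$ and $R=\alpha-\eta-z(\alpha)$. We call it the *true solution*.

**Lemma 3.** *Let $\mu=1/(3\Lambda+1)$ and $\alpha\in[\eta,1-\eta]$. Among the solutions of (8) with $y_0=\alpha$, the true solution is the unique minimizer of $\sum_j\mu^jY_j$.*

*Proof.* Take any such solution, and let $e_j$ be $y_j$ minus its true value. Since $y_j\ge\ell_j(y_0,\dots,y_{j-1})^+$ and $e_0=0$, we have $e_j^-\le\Lambda\sum_{1\le i<j}|e_i|$. Therefore
$$\sum_j\mu^je_j^-\le\frac{\Lambda\mu}{1-\mu}\sum_i\mu^i|e_i|=\frac13\sum_i\mu^i|e_i|.$$
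Using $e_j=|e_j|-2e_j^-$, we obtain $\sum_j\mu^je_j\ge\frac13\sum_j\mu^j|e_j|$. Thus a minimizer has $e=0$, and this determines all the variables. ∎

We next put (8) in a normal form. For each variable $X$, introduce a complement $\bar X$ and the equation $X+\bar X=1$. Clear denominators, and replace each negative term $-cX$ by $c\bar X-c$. Finally, add the equation $R+\bar R=1$ to every equation. We obtain an equivalent system
$$\sum_{j=1}^JM_{ij}X_j=\beta_i\quad(1\le i\le I),\qquad X\in[0,1]^J,\tag{9}$$
with nonnegative integer entries of polynomial magnitude and no zero column. Because the system is solvable, $1\le\beta_i\le\sum_jM_{ij}$.

### Step 4: The network

Let $Q$ be the least integer with $Q\eta>J+\sum_i\beta_i$, and let $\sigma>0$ be small. A *cell* is a pinned link with target load $1/Q$ and its own two endpoints. For each $(i,j)$, create $M_{ij}$ cells belonging to row $i$ and column $j$. Create $Q$ further cells in the column of $R$, and $Q$ in the column of $Z$. These $2Q$ *outer* cells belong to no row. Number all cells $1,\dots,C$, column by column.

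The nodes outside the ladders have the following labels.

| Node | Time | Height |
|---|---|---|
| origin $o$ | $0$ | $0$ |
| $v_1$ | $4Q\sigma$ | $4\sigma$ |
| $r_0,\dots,r_I$ | $4Q\sigma$ | $\sigma$ |
| tail of cell $c$ | $(4Q+c-1)\sigma$ | $2\sigma$ |
| head of cell $c$ | $(4Q+c)\sigma$ | $3\sigma$ |
| $v_2$ | $(4Q+C)\sigma$ | $0$ |
| $v_3$ | $(8Q+C)\sigma$ | $4\sigma$ |
| destination $\bar o$ | $(8Q+C)\sigma+1$ | $4\sigma+\theta$ |

We connect them as follows.

1. *Ladders.* Join $o$ to $v_1$, and $v_2$ to $v_3$, by $(Q,1)$-ladders with labels multiplied by $4Q\sigma$. Join $v_3$ to $\bar o$ by a $(p,q)$-ladder. Translate the labels of each ladder to match its entrance.
2. *Column links.* For each column, use free links to chain its cells in order into a path from $v_1$ to $v_2$. Add one more free link from $v_1$ to $v_2$. All these links descend.
3. *Feeders.* Join $o$ to each $r_i$ by a pinned link. Its target load is $\beta_i/Q$ for $i\ge1$, and $\eta-\sum_{i\ge1}\beta_i/Q>0$ for $i=0$.
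4. *Row links.* Add free links from $r_0$ to $v_3$, from $r_i$ to the tail of each cell in row $i$, and from $o$ to the tail of each outer cell. Add a free link to $\bar o$ from the head of each outer cell of $Z$, and a free link to $v_3$ from the head of every other cell. All these links ascend.

This graph is acyclic and its labels meet the requirements of a template. Fix $\alpha\in[\eta,1-\eta]$.

*Every compatible pattern solves (9) with $y_0=\alpha$.* Humans enter and leave cells only through column links. Hence all cells of column $j$ carry the same human flow, which we write as $(1-X_j)/Q$ with $X_j\in[0,1]$. Each of these cells carries autonomous flow $X_j/Q$, which enters and leaves through row links.

Humans cannot leave $r_i$, so the feeders carry only autonomous agents. Conservation at $r_i$ then gives the $i$-th equation of (9). Autonomous agents cannot leave $v_1$, so they avoid the first ladder. Conservation at $o$ then gives $\alpha=\eta+R+Z$. Moreover, the total flow on the links from cells to $\bar o$ is $Z$.

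*The true solution comes from a compatible pattern.* Load the feeders and row links as just described. Send all humans through both $(Q,1)$-ladders, which Lemma 2 allows because $1-\alpha\ge1/Q$. The columns need a human mass of at most $J/Q\le1-\alpha$, and the other humans take the link from $v_1$ to $v_2$. The last ladder receives masses $1-\alpha$ and $\alpha-z$, which it can carry by (7) and Lemma 2.

*Selecting the true solution.* The first link in the column of $\bar Y_j$ carries human flow $Y_j/Q$. Give it weight $\mu^j$, and give all other links weight zero. By Lemma 3, every compatible pattern minimizing $w\cdot h$ has $Z=z(\alpha)$.

On ascending links, an autonomous agent gains height at most $4\sigma$, plus exactly $\theta$ more if it goes from a cell directly to $\bar o$. Hence (6) is within $(8Q+C+4n)\sigma$ of $1+n\theta z(\alpha)$. Set $\sigma=\eta/(8Q+C+4n)$ and apply Lemma 1. By (7), the resulting network satisfies
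$$|S(\alpha)-1-n\psi(\alpha)|\le(n+2)\eta\qquad\text{on }[\eta,1-\eta].$$

*The two end intervals.* On $[0,\eta]$ and $[1-\eta,1]$, we have $\psi\le\eta$ and $\alpha(1-\alpha)\le\eta$. Thus $S(\eta)$ and $S(1-\eta)$ equal $1+O(\eta)$, and $S(1)\le S(\eta)$. Apply Theorem 1 in both directions between $\alpha$ and the nearer of $\eta$ and $1-\eta$. This gives $S(\alpha)=1+O(\sqrt\eta)$ on both intervals, with constants depending only on $n$.

Taking $\eta$ of order $\varepsilon^2$, with a sufficiently small constant, gives the required accuracy on $[0,1]$. The network has $O(Q^2+p^2+C)$ links, which is polynomial. For integer $n$, Lemma 1 gives the claim about construction time. ∎

## Appendix C. Proof of Theorem 3

*Sufficiency.* Choose a rational $\theta'\in(0,1)$ close to $\theta$, and note that $|T_\theta-T_{\theta'}|\le|\theta-\theta'|$. Approximate $(\varphi-1)/n$ uniformly by a nonnegative piecewise linear function with rational data, and take its minimum with $T_{\theta'}$. A circuit computes the result, so Theorem 2 applies.

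*Necessity.* Take a sequence of networks whose curves converge to $\varphi$, rescaled so that $S(1)=1$. Then $\varphi$ is continuous and $\varphi\ge1$. Below, $o(1)$ refers to this sequence.

In each network, put $\|u\|=(\sum_ak_a|u_a|^N)^{1/N}$. Equilibrium flows have bounded norm by (4). By (1) and Hölder's inequality, for $u,v\ge0$,
$$\big|(d(u)-d(v))\cdot w\big|\le n\|u+v\|^{n-1}\|u-v\|\,\|w\|.\tag{10}$$
Let $x$ and $y$ be the aggregated equilibrium flows at rates $1$ and $0$. Since $x$ is optimal, (2) gives
$$\|x-y\|^N\le S(0)-S(1)=o(1).$$
Pass to a subsequence along which $\|x\|^N$ converges to some $\theta\in[0,1]$.

Fix $\alpha$, with equilibrium $(h,g)$ and aggregated flow $f$. The human conditions at rates $\alpha$ and $0$ give
$$c^H(f)\cdot\big(h-(1-\alpha)y\big)\le0\le c^H(y)\cdot\big(h-(1-\alpha)y\big).$$
The autonomous conditions at rates $\alpha$ and $1$ give the analogous inequalities. Hence
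$$(d(f)-d(y))\cdot\big(h-(1-\alpha)y\big)\le0,\qquad(d(f)-d(x))\cdot(g-\alpha x)\le0.$$
By (10), replacing $y$ by $x$ in the first expression changes it by $o(1)$. Adding the two inequalities and using (1), we get
$$\|f-x\|^N\le(d(f)-d(x))\cdot(f-x)\le o(1).$$
Consequently $D=\|f\|^N=\theta+o(1)$, and (10) gives
$$\lambda^H\le c^H(f)\cdot x=1+o(1),\qquad\lambda^A\le c^A(f)\cdot x=1+n\theta+o(1).$$
Substituting into (5) and passing to the limit yields
$$\varphi(\alpha)\le1+n\theta\alpha-n(\theta-1+\alpha)^+=1+nT_\theta(\alpha).\qquad∎$$

## Appendix D. Proof of Theorem 4

In both parts, necessity follows from continuity and $S\ge S(1)>0$. For sufficiency, we need the curves of two-link networks.

**Lemma 4.** *Consider two parallel links. Let $x_0$ and $x_1$ be the equilibrium flows on link 2 at rates $0$ and $1$, and suppose $x_0<x_1<1$. Then the curve is constant on $[0,x_0]$, strictly decreasing on $[x_0,x_1]$, and constant on $[x_1,1]$.*

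*Proof.* Both $t_2-t_1$ and $c^A_2-c^A_1$ increase with the flow $x$ on link 2. The first is nonnegative for $x\ge x_0$, and vanishes at $x_0$ if $x_0>0$. The second is nonpositive for $x\le x_1$ and vanishes at $x_1$.

Let $x$ be the median of $x_0$, $\alpha$, and $x_1$, and fill link 2 with autonomous agents first. These sign conditions show that the pattern is an equilibrium. The social cost is strictly convex in $x$ and minimized at $x_1$, which proves the lemma. ∎

Let $\rho$ be the modulus of continuity of $\varphi$, and let $\gamma>0$ be small.

*Part (a).* Subtract a constant so that $\varphi(1)=0$. Take
$$t_1(f)=f^n,\qquad t_2(f)=f^n+N\big((1-\gamma)^n-\gamma^n\big).$$
For small $\gamma$ we have $t_2(0)\ge1$, so $x_0=0$ and $x_1=\gamma$. Let $P$ be the curve of this network, and put
$$\tilde P=\varphi(0)\,\frac{P-P(1)}{P(0)-P(1)},\qquad\psi=(\varphi-\tilde P)^+.$$
The function $\tilde P$ is at most $\varphi(0)$ and vanishes on $[\gamma,1]$. Hence $\tilde P+\psi=\max\{\varphi,\tilde P\}$ is within $\rho(\gamma)$ of $\varphi$.

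The function $\psi$ is continuous and vanishes at both endpoints. Therefore $\psi_K=\min\{\psi,KT_{1/2}\}$ converges uniformly to $\psi$ as $K\to\infty$. Theorem 3 and scaling give $K/n+\psi_K\in\mathcal C_n$. Since $\mathcal C_n$ is a convex cone, $\tilde P+\psi_K$ differs from a member of $\mathcal C_n$ by a constant. Let $K\to\infty$ and then $\gamma\to0$.

*Part (b).* By adding an arbitrarily small constant, we may assume $\varphi(1)>0$. Put $G=\varphi(0)-\varphi(1)$, and let $P$ be the curve for
$$t_1(f)=\Big(\frac f{1-\gamma}\Big)^n,\qquad t_2(f)=f^n+1-\gamma^n.$$
Here $x_0=\gamma$, so $P(0)=1$. The difference $c_2^A-c_1^A$ is negative at $x=\gamma$, and for large $n$ it is positive at $x=2\gamma$. Thus $\gamma<x_1<2\gamma$. The social cost at $x=2\gamma$ tends to $2\gamma$ as $n\to\infty$. By Lemma 4, for large $n$ we have $P=1$ on $[0,\gamma]$, $P\le1$ everywhere, and $P\le3\gamma$ on $[2\gamma,1]$.

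Put $\psi=(\varphi-\varphi(1)-GP)^+$. Then $\varphi(1)+GP+\psi$ is within $\rho(2\gamma)+3\gamma G$ of $\varphi$. Outside $[\gamma,1-\gamma]$, we have $\psi\le\rho(\gamma)$. Inside that interval, $\psi\le\max\varphi\le n\varphi(1)T_{1/2}$ once $n$ is large. Therefore
$$GP+\varphi(1)+\min\{\psi,\,n\varphi(1)T_{1/2}\}$$
is within $2\rho(2\gamma)+3\gamma G$ of $\varphi$. This function belongs to $\mathcal C_n$ by Theorem 3 and the cone property. Letting $\gamma\to0$ completes the proof. ∎

## Appendix E. Proofs of Corollary 2 and Theorem 5

Both proofs use the same network. Put $\theta=1-\alpha_0$, so that $T_\theta(\alpha_0)=\alpha_0(1-\alpha_0)$. Let $P$ be the curve of two parallel links with travel times $f^n$ and $f^n+1$. By Lemma 4, $P$ is non-increasing and $P(\varepsilon)<P(0)=1$.

Choose a large integer $K>1/\varepsilon$, a small rational $\kappa>0$, and a rational $\varepsilon'>0$ with $2\varepsilon'<\kappa(1-P(\varepsilon))$. Given a circuit with output $y(\alpha)$, apply Theorem 2 with accuracy $\varepsilon'$ to $\psi=\min\{y,T_\theta\}$. Place the two-link network, scaled by $\kappa$, in series. The resulting curve satisfies
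$$|S-1-n\psi-\kappa P|\le\varepsilon'.$$
We have $\psi(0)=0$, and $T_\theta\ge\alpha_0(1-\alpha_0)-1/K$ on $[\alpha_0,\alpha_0+1/K]$. Hence, for suitable $K$ and $\kappa$ depending only on $n$, $\alpha_0$, and $\varepsilon$, the following hold.

- **(i)** If $y(\alpha)=0$, then $S(\alpha)\le(1+\varepsilon)S(0)$. If also $\alpha\ge\varepsilon$, then $S(\alpha)<S(0)$.
- **(ii)** If $y(\alpha)=1$ and $\alpha\in[\alpha_0,\alpha_0+1/K]$, then $S(\alpha)\ge\big(1+n\alpha_0(1-\alpha_0)-\varepsilon\big)S(0)$.

*Proof of Corollary 2.* Use the circuit
$$x_0=K(\alpha-\alpha_0)^+,\qquad x_{i+1}=2\big(\min\{x_i,1-x_i\}\big)^+,\qquad y=x_m.$$
Its weight is polynomial in $m$. At $\alpha_j=\alpha_0+j2^{-m}/K$, its output is $0$ for even $j$ and $1$ for odd $j$. Since $\alpha_0>\varepsilon$, properties (i) and (ii) give the claim. ∎

*Proof of Theorem 5.* We reduce from 3-SAT. Given a formula with variables $1,\dots,m$, define
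$$x_1=K(\alpha-\alpha_0)^+,\qquad x_{i+1}=3\big(\min\{x_i,1-x_i\}\big)^+.$$
Give the positive literal of variable $i$ the value $(6x_i-3)^+$, and its negation the value $(3-6x_i)^+$. For each clause $c$, let $s_c$ be the sum of the values of its literals. The output is
$$y=\Big(1-\sum_c(1-s_c)^+\Big)^+.$$
This circuit has polynomial weight, so the network is constructed in polynomial time.

Suppose $y(\alpha)>0$ for some $\alpha$. Then every clause contains a literal of positive value. A literal and its negation are never both positive, so the formula is satisfiable. Thus an unsatisfiable formula gives $y\equiv0$, and (i) yields case 1.

Conversely, take a satisfying assignment. Set $x_{m+1}=0$. Working backward, set $x_i=1-x_{i+1}/3$ if variable $i$ is true, and $x_i=x_{i+1}/3$ otherwise. These values lie in $[2/3,1]$ and $[0,1/3]$, respectively, and the circuit produces them at $\alpha=\alpha_0+x_1/K$. Every true literal then has value at least 1, so $y(\alpha)=1$. Property (ii) yields case 2. ∎
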